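\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\gen}{\mathcal{L}}

\begin{document}
\title{On the Memory Occupancy of a Multipartite Entanglement Switch with Heterogeneous Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a quantum switch that delivers $n$-partite entangled states to $k>n$ users. Links produce Bell pairs as independent Poisson processes with rates $\mu_1\geq\dots\geq\mu_k$ and total rate $\gamma$, and the switch measures as soon as $n$ links hold a pair. Buffers are infinite, there is no decoherence, and the stability condition $\mu_1<\gamma/n$ holds. For $n\geq3$, a formula for the expected number of stored qubits has been available only for identical links. We prove that for arbitrary rates this number is $M+O(M^{1-c})$, where
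\[
M=\frac12\sum_{l=1}^k\frac{n\mu_l}{\gamma-n\mu_l}-\frac{\gamma}{2(\mu_{n+1}+\dots+\mu_k)}.
\]
Neither $c>0$ nor the implied constant depends on $n$, $k$ or the rates. For identical links, $M$ is the known exact value. We also show that, for fixed $n$ and close to the stability constraint, the stationary distribution is approximated by $n$ independent exponential variables minus their minimum. Finally, every link has a geometric tail bound, which confirms a conjecture of Nain, Vardoyan, Guha and Towsley on the second moment.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{ultipartite} entanglement is the resource behind conference key agreement, quantum secret sharing and distributed sensing. A switch can supply it by collecting Bell pairs from its users and fusing them with Greenberger-Horne-Zeilinger (GHZ) measurements. Pairs that wait for partners occupy quantum memory, so a designer needs to know how many will be waiting.

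Vardoyan, Guha, Nain and Towsley \cite{VGNT} posed this question for a star with $k$ users, any $n$ of whom may be served together. For identical links of rate $\mu$ and measurements that succeed with probability $q$, their Proposition~1 gives the capacity and the expected number of stored qubits as
\begin{equation}
C=\frac{q\mu k}{n},\qquad E[|\vect Q|]=\frac{(n-1)k}{2(k-n)}.
\label{eq:old}
\end{equation}
It assumes stability and finite moments. The same authors later proved Eq.~(\ref{eq:old}) for all $k>n$, and listed heterogeneous links as a direction for future work \cite{NVGT}. This case matters in practice, because the rate of a link falls exponentially with its length.

In this paper, we treat heterogeneous links for all $k>n\geq2$. We keep the other assumptions behind Eq.~(\ref{eq:old}): Poisson generation, immediate measurement, infinite buffers and no decoherence. For a stable switch, we obtain the following.
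\begin{itemize}
\item The main result, Theorem~\ref{thm:main}, extends Eq.~(\ref{eq:old}) to a closed form $M$ that satisfies $|E[|\vect Q|]-M|\leq KM^{1-c}$ with absolute constants $K,c>0$. The relative error thus vanishes whenever $M$ grows, however $n$, $k$ and the rates vary.
\item For large $n$, the links hold on average as many qubits as there is work in $k$ separate M/D/1 queues. The total relative error is at most $n^{-1/6}$ up to logarithms, uniformly over the stability region (Proposition~\ref{prop:large}).
\item For fixed $n$ and close to the stability constraint, we identify the joint stationary distribution, with an error bound. Several links may approach the constraint, at unrelated speeds (Proposition~\ref{prop:heavy}).
\item The mean occupancies obey an exact weighted identity, and each occupancy has an explicit exponential moment bound (Proposition~\ref{prop:basic}).
\end{itemize}

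Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results and deduces the theorem from the propositions. Section~\ref{sec:numer} gives numerical examples, and Section~\ref{sec:concl} concludes. The propositions are proved in the appendices.

\section{Background}
\label{sec:background}
For $n=2$, the heterogeneous switch is solved exactly in \cite{VGNT}, since only one link stores qubits at a time. For $n\geq3$, the closest work is \cite{NVGT}. It shows that a switch with identical links is stable if and only if $k>n$, establishes Eq.~(\ref{eq:old}), and conjectures that $E[|\vect Q|^2]<\infty$. For $n=3$ and identical links, the variance is computed in \cite{Tri} through a boundary value problem.

The switch is also a stochastic matching model on a complete $n$-uniform hypergraph. Rahme and Moyal \cite{RM} show that stability requires $\mu_l<\gamma/n$ for all $l$, and that this suffices for $n=3$. Mathieu \cite{Mat} proves that the condition suffices for every $n$ under a different policy, which may hold qubits back, and gives an upper bound on the mean queue of that policy. Stability criteria for general hypergraphs appear in \cite{Mat,NB}. Heavy-traffic results exist for pairwise matching \cite{Comte} and for multi-component matching queues \cite{Xie}. We know of no earlier asymptotically exact expression for the occupancy of the heterogeneous switch with $n\geq3$.

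Our proofs borrow several ideas. The first test function in Appendix~\ref{app:drift} is a combination of the two quadratic functions used in \cite{VGNT}. The lower bounds in Appendix~\ref{app:large} are guided by the principle that determinism minimizes queueing delay (see Hajek \cite{Hajek}), and they use dyadic chaining. The diffusion in Appendix~\ref{app:heavy} is a hybrid Atlas model, whose invariant law was found by Ichiba \emph{et al.} \cite{Hybrid}, following Pal and Pitman \cite{PP}. Lemma~\ref{lem:transfer} uses an invariant convex set in the manner of Dupuis and Ishii \cite{DI}.

\section{Model and Objectives}
\label{sec:model}
Let $k>n\geq2$. The links generate Bell pairs, which we call arrivals, as independent Poisson processes with rates $\mu_1\geq\dots\geq\mu_k>0$. Put $\gamma\coloneqq\sum_l\mu_l$. The switch holds $Q_l(t)$ qubits of link $l$ at time $t$. When an arrival makes $n$ links nonempty, the switch at once measures one qubit of each. These qubits are consumed, and a GHZ state results with probability $q$. Taking the oldest qubit of each link gives the policy of \cite{VGNT}.

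The process $\vect Q(t)=(Q_1(t),\dots,Q_k(t))$ is a continuous-time Markov chain (CTMC) on the vectors in $\{0,1,\dots\}^k$ with at most $n-1$ positive entries. It is irreducible. Indeed, every state can be built from $\vect0$ by arrivals, and filling empty links until a measurement occurs lowers every positive entry by one.

Throughout, we assume the condition that is necessary for stability \cite[Prop.~3]{RM},
\begin{equation}
\mu_1<\gamma/n.
\label{eq:stab}
\end{equation}
Define
\begin{equation}
\rho_l\coloneqq\frac{n\mu_l}{\gamma},\qquad
\delta_l\coloneqq1-\rho_l,\qquad
w_l\coloneqq\frac{\rho_l}{2\delta_l},\qquad
T\coloneqq\sum_{l=1}^kw_l,\qquad
\Delta\coloneqq\sum_{l\leq n}\delta_l=\sum_{l>n}\rho_l.
\end{equation}
Since $\sum_l\rho_l=n$ and the rates are ordered,
\begin{equation}
T\geq\frac n2,\qquad \frac1{\delta_l}=1+2w_l\leq3T\ \text{ for all }l,\qquad \delta_l\geq\frac1{n+1}\ \text{ for }l>n.
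\label{eq:elem}
\end{equation}

Our objective is to determine $E[|\vect Q|]$ and its division among the links. Here $\vect Q$ has the stationary distribution and $|\vect x|\coloneqq\sum_l|x_l|$. A set of links used as a subscript denotes a sum, as in $\rho_J=\sum_{l\in J}\rho_l$. The letter $K$ denotes an absolute constant, which may change from line to line.

\section{CTMC for $n$-Partite Entanglements over Heterogeneous Links}
\label{sec:results}
\subsection{Capacity and Moments}
\begin{prop}
\label{prop:basic}
Under condition (\ref{eq:stab}), the chain is positive recurrent, $C=q\gamma/n$, and
\begin{equation}
\sum_{l=1}^k\delta_lE[Q_l]=\frac{n-1}2.
\label{eq:cons}
\end{equation}
Moreover, for every link $l$ and $1<z<1/\rho_l$,
\begin{equation}
E[z^{Q_l}]\leq\frac{n(1-\rho_l)}{1-\rho_lz}.
\label{eq:pgf}
\end{equation}
\end{prop}
The proof is in Appendix~\ref{app:drift}. By Eq.~(\ref{eq:pgf}), all moments of $|\vect Q|$ are finite, which settles the conjecture of \cite{NVGT}. For identical links, Eq.~(\ref{eq:cons}) is the second formula in Eq.~(\ref{eq:old}). For other rates it does not determine $E[|\vect Q|]$, and it gives almost no weight to links close to the constraint (\ref{eq:stab}).

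\subsection{Large Groups of Users}
When $n$ is large, one expects measurements to occur almost at the ticks of a clock. Each link then resembles an M/D/1 queue with load $\rho_l$ and unit service times, whose mean workload is $w_l$.

\begin{prop}
\label{prop:large}
Under condition (\ref{eq:stab}),
\[
\sum_{l=1}^k\bigl|E[Q_l]-w_l\bigr|\leq K(\log en)^K\,n^{-1/6}\,T.
\]
\end{prop}
The proof is in Appendix~\ref{app:large}. No lower bound on the slacks $\delta_l$ is required.

\subsection{Operation Close to the Stability Constraint}
Let $\xi_1,\dots,\xi_n$ be independent exponential random variables with rates $2\delta_1,\dots,2\delta_n$. Define $\vect\zeta\in\mathbb R^k$ by
\[
\zeta_l\coloneqq\xi_l-\min_{i\leq n}\xi_i\quad(l\leq n),\qquad \zeta_l\coloneqq0\quad(l>n).
\]

\begin{prop}
\label{prop:heavy}
Assume condition (\ref{eq:stab}) and let $\Lambda\coloneqq1/\delta_1$. There is a coupling of $\vect Q$ and $\vect\zeta$ such that
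\[
E\bigl[|\vect Q-\vect\zeta|\bigr]\leq K(n\log e\Lambda)^K\Lambda^{5/6}.
\]
\end{prop}
The proof is in Appendix~\ref{app:heavy}. Since $E[\zeta_1]\geq\Lambda/4$, the error is of lower order when $n$ is fixed and $\Lambda\to\infty$.

\subsection{Qubits in Memory}
Define
\[
M_l\coloneqq w_l-\frac{\rho_l}{2\Delta},\qquad
M\coloneqq\sum_{l=1}^kM_l=T-\frac n{2\Delta}
=\frac12\sum_{l=1}^k\frac{n\mu_l}{\gamma-n\mu_l}-\frac{\gamma}{2(\mu_{n+1}+\dots+\mu_k)}.
\]

\begin{theorem}
\label{thm:main}
There are absolute constants $K,c>0$ such that, for all $k>n\geq2$ and all rates satisfying condition (\ref{eq:stab}),
\[
\bigl|E[|\vect Q|]-M\bigr|\leq\sum_{l=1}^k\bigl|E[Q_l]-M_l\bigr|\leq KM^{1-c}.
\]
For identical links, $E[Q_l]=M_l$ for every $l$.
\end{theorem}

\begin{proof}
For identical links, $M_l=(n-1)/(2(k-n))$, which equals $E[Q_l]$ by Eq.~(\ref{eq:cons}) and symmetry.

In general, the Cauchy-Schwarz inequality gives
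\[
2T=\sum_{l\leq n}\frac1{\delta_l}-n+\sum_{l>n}\frac{\rho_l}{\delta_l}\geq\frac{n^2}\Delta-n+\Delta.
\]
Hence $n/(2\Delta)\leq T/n+1/2$, and $2M\geq n(n-1)/\Delta+\Delta-n\geq2\sqrt{n(n-1)}-n\geq4/5$. It follows that $T\leq2M+1\leq5M$.

Let $\mathcal E\coloneqq\sum_l|E[Q_l]-M_l|$. Since $\sum_l|w_l-M_l|=n/(2\Delta)\leq2T/n$, Proposition~\ref{prop:large} yields
\begin{equation}
\mathcal E\leq Kn^{-1/7}T.
\label{eq:first}
\end{equation}
Next, $\min_i\xi_i$ has mean $1/(2\Delta)$, so $E[\zeta_l]-M_l=1/2-\delta_l/(2\Delta)\in[0,1/2]$ for $l\leq n$. For $l>n$, Eq.~(\ref{eq:elem}) gives $|M_l|\leq\rho_l(n+1+1/\Delta)/2$. Thus $\sum_l|E[\zeta_l]-M_l|\leq(n+1)^2/2$. As $\Lambda\leq3T$, Proposition~\ref{prop:heavy} yields an absolute constant $K_1\geq1$ with
\begin{equation}
\mathcal E\leq K_1n^{K_1}T^{6/7}.
\label{eq:second}
\end{equation}
Use Eq.~(\ref{eq:first}) if $n\geq T^{1/(14K_1)}$, and Eq.~(\ref{eq:second}) otherwise. In both cases $\mathcal E\leq KT^{1-c}$ with $c=1/(98K_1)$, and $T\leq5M$ finishes the proof.
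\end{proof}

The two terms of $M$ have a simple reading. The term $T$ is the occupancy of links served by a clock. The correction $n/(2\Delta)$ reflects the fact that the $n$ fastest links are never all nonempty, and equals $n$ times the mean of the minimum subtracted in $\vect\zeta$.

\section{Numerical Observations}
\label{sec:numer}
For $n=2$, the exact solution of \cite{VGNT} reads $E[|\vect Q|]=\sum_lw_l(1+w_l)/(1+T)$ in our notation. Table~\ref{tab:num} compares it with $M$ and $T$. The first four rate vectors come from the experiments in \cite{VGNT}. The first row shows that $M$ is only a rough guide when little memory is used. In the last row, two links are close to the constraint, and the correction term is essential.

\begin{table}[h]
\centering
\caption{Exact and approximate memory occupancy for $n=2$.}
\label{tab:num}
\begin{tabular}{lrrr}
\toprule
Rates & $E[|\vect Q|]$ & $M$ & $T$\\
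\midrule
$(1.9,1.9,1,1,1,1)$ & 0.84 & 0.66 & 1.64\\
$(1.9,1,1)$ & 18.13 & 18.10 & 20.05\\
$(35,15,15,3,3)$ & 34.25 & 34.13 & 35.82\\
$(0.99,0.5,0.5)$ & 98.03 & 98.02 & 100.01\\
$(100,99,2)$ & 83.74 & 82.76 & 133.01\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
For a stable $n$-partite switch with infinite buffers and no decoherence, we gave one closed form for the expected number of stored qubits that covers all link rates. It is exact for identical links. Otherwise it is an approximation, whose relative error decays as a power of its value, uniformly in all parameters. We have not computed the constants, and the exponent $c$ produced by the proof is small. Finding the best exponent, and treating finite buffers and decoherence, are natural next steps.

\appendices
\section{Drift Derivations}
\label{app:drift}
In all appendices we rescale time so that link $l$ has rate $\rho_l$. This does not change the stationary distribution. The total arrival rate is then $n$, and the generator $\gen$ is $n$ times the drift operator of the chain observed at arrivals. We compute $\gen$ in two stages. First, an arrival adds a unit vector $\vect e_l$. Second, if the resulting vector has $n$ positive entries, a measurement lowers each of them by one. We say that this measurement \emph{misses} the other $k-n$ links.

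We use two standard facts about a positive recurrent chain. If $E[|f(\vect Q)|]<\infty$, then $E[\gen f(\vect Q)]=0$. If $f,g,h\geq0$ and $\gen f\leq h-g$, then $E[g(\vect Q)]\leq E[h(\vect Q)]$ \cite[Thm.~14.3.7]{MT}.

\subsection{Proof of Proposition~\ref{prop:basic}}
Let $V(\vect x)=\sum_lx_l^2-|\vect x|^2/n$. By Cauchy-Schwarz, $V\geq0$ on the state space. A measurement applied to $\vect x$ changes $V$ by $(n-2|\vect x|)+(2|\vect x|-n)=0$. Hence
\begin{equation}
\gen V(\vect x)=\sum_l\rho_l(2x_l+1)-(2|\vect x|+1)=n-1-2\sum_l\delta_lx_l.
\label{eq:LV}
\end{equation}
Foster's criterion gives positive recurrence, and the second fact gives $E[|\vect Q|]<\infty$. Taking $f=x_l$ in the first fact shows that measurements use link $l$ at rate $\rho_l$. Each measurement uses $n$ links, so measurements occur at rate $1$. In the original time units, this is $C=q\gamma/n$.

Let $\nu_l(\vect x)$ be the rate, in state $\vect x$, of measurements that miss $l$. We have just shown that $E[\nu_l(\vect Q)]=\delta_l$. For $z>1$, define
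\[
\phi(\vect x)\coloneqq n-\sum_i(1-z^{-x_i}),\qquad \Psi_l(\vect x)\coloneqq z^{x_l}\phi(\vect x).
\]
On the state space, $1\leq\phi\leq n$. If $\vect x$ has exactly $n$ positive entries, then $\phi(\vect x)=\sum_{i:x_i>0}z^{-x_i}$. A measurement therefore multiplies $\phi$ by $z$. Since $\rho_i\leq1$, the arrival stage satisfies
\begin{equation}
\sum_i\rho_i\bigl(\phi(\vect x+\vect e_i)-\phi(\vect x)\bigr)
=-(1-z^{-1})\Bigl(n-\sum_i\rho_i(1-z^{-x_i})\Bigr)\leq-(1-z^{-1})\phi(\vect x).
\label{eq:phi}
\end{equation}
As $\phi(\vect x+\vect e_l)\leq\phi(\vect x)$, the arrival stage contributes at most $[\rho_l(z-1)-(1-z^{-1})]\Psi_l$ to $\gen\Psi_l$. A measurement that uses $l$ leaves $\Psi_l$ unchanged. One that misses $l$ multiplies $\Psi_l$ by $z$ and leaves it at most $n$. Thus
\begin{equation}
\gen\Psi_l\leq(1-z^{-1})\bigl[n\nu_l-(1-\rho_lz)\Psi_l\bigr].
\label{eq:LPsi}
\end{equation}
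For $z<1/\rho_l$ we obtain $E[\Psi_l(\vect Q)]\leq n\delta_l/(1-\rho_lz)$, which implies Eq.~(\ref{eq:pgf}). In particular $E[V(\vect Q)]<\infty$, and Eq.~(\ref{eq:cons}) follows from Eq.~(\ref{eq:LV}).\qed

\subsection{Two Auxiliary Lemmas}
From now on, the chain is stationary and defined for all real times. Let $D(s,t]$ count the measurements in $(s,t]$, and set
\[
Z(t)\coloneqq\max_l\delta_lQ_l(t),\qquad Y(s,h)\coloneqq\sup_{0\leq t\leq h}\bigl(t-D(s,s+t]\bigr).
\]
Fewer than $n$ links are nonempty. So by Eq.~(\ref{eq:elem}), for every set $F$ of links,
\begin{equation}
Q_F(t)\leq(n+2w_F)Z(t)\leq4TZ(t).
\label{eq:QF}
\end{equation}

\begin{lemma}
\label{lem:tails}
For $y,h>0$ and $\tau\geq0$,
\[
P\Bigl(\sup_{0\leq t\leq\tau}Z(t)\geq y\Bigr)\leq n^2(2+\tau)e^{1-y/2},\qquad
P\bigl(Y(s,h)\geq y\bigr)\leq ne^{-y^2/(2h)}.
\]
\end{lemma}
\begin{proof}
Take $z=\rho_l^{-1/2}$. Then $E[\Psi_l(\vect Q)]\leq2n$ and $\gen\Psi_l\leq n\nu_l$ by Eq.~(\ref{eq:LPsi}). Stopping when $Q_l$ first reaches $y/\delta_l$ gives
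\[
P\Bigl(\sup_{0\leq t\leq\tau}\delta_lQ_l(t)\geq y\Bigr)\leq n(2+\tau)\rho_l^{y/(2\delta_l)}.
\]
For $y\geq2$, the inequality $\rho_l^{1/\delta_l}\leq e^{-1}$ gives $\rho_l^{y/(2\delta_l)}\leq\rho_le^{1-y/2}$. Summing over $l$ proves the first bound, which is trivial for $y<2$.

Now take $z=e^\theta$ with $\theta=y/h$. By Eq.~(\ref{eq:phi}), the process $z^{-D(s,s+t]}\phi(\vect Q(s+t))e^{(1-1/z)t}$ is a supermartingale that starts at or below $n$. For $t\leq h$ it is at least $\exp(\theta(t-D(s,s+t])-\theta^2h/2)$. The maximal inequality gives the second bound.
\end{proof}

Put $\epsilon_l\coloneqq\delta_l(E[Q_l]-w_l)$. Then $\epsilon_l\geq-\rho_l/2$, and Eq.~(\ref{eq:cons}) says that $\sum_l\epsilon_l=-1/2$. The next lemma is a one-sided version of this identity for a subset of the links.

\begin{lemma}
\label{lem:partial}
Let $J$ be a set of links with $m\coloneqq n-|J|\geq1$, and let $F$ be its complement. Then
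\[
\epsilon_J\leq\frac{\delta_J}{m}\Bigl(E[Q_F]+\frac12\Bigr).
\]
\end{lemma}
\begin{proof}
Let $f(\vect x)=\sum_{l\in J}x_l^2+x_F^2/m-|\vect x|^2/n$. A measurement applied to $\vect x$ uses some number $i$ of links in $F$, where $m\leq i\leq x_F$. It changes $f$ by $(2x_F-i)(1-i/m)\leq0$. Computing the arrival stage with $\rho_F=m+\delta_J$, we find
\[
\gen f(\vect x)\leq\rho_J-2\sum_{l\in J}\delta_lx_l+\frac{\delta_J}m(2x_F+1).
\]
Now use $E[\gen f(\vect Q)]=0$.
\end{proof}

\section{Derivations for Large Groups}
\label{app:large}
In this appendix, $a\lesssim b$ means $a\leq K(\log en)^Kb$, and $\|\cdot\|_p$ is the $L^p$ norm. We first show that the links cannot store much less than $w_l$. Lemma~\ref{lem:partial} and Eq.~(\ref{eq:cons}) then leave no room for them to store much more.

\subsection{Lower Bounds}
\begin{lemma}
\label{lem:lower}
(a) For every link $l$, $w_l-E[Q_l]\lesssim T/n$.

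(b) If $0<\delta\leq1$ and $G$ is a set of links with $\delta_l\geq\delta$ for all $l\in G$, then $w_G-E[Q_G]\lesssim\sqrt{1+\rho_G}/\delta$.
\end{lemma}
\begin{proof}
In part (a), put $\delta=\delta_l$. Set $p=2\log(en)$, $H=p/\delta$ and $R=2H/\delta$. Let $a_l(t)$ count the arrivals on link $l$ in $[-t,0]$. Let $X(t)$ be the number of measurements in $[-t,0]$ minus $t$, so that $E[X(t)]=0$. A measurement takes at most one qubit from each link. Hence
\begin{equation}
Q_l(0)\geq a_l(t)-t-X(t)\qquad\text{for all }t\geq0.
\label{eq:window}
\end{equation}

\emph{Choice of $t$.} The variable $W_l^*=\sup_{t\geq0}(a_l(t)-t)$ is the stationary workload of an M/D/1 queue. By the Pollaczek-Khinchine formula, $E[W_l^*]=w_l$ and $P(W_l^*>0)=\rho_l$. Let $\beta_l$ be the smallest maximizer of $a_l(t)-t$ on $[0,R]$, and let $W_l=\min\{H,a_l(\beta_l)-\beta_l\}$. The variables $\beta_l$ are independent, and $P(\beta_l>0)\leq\rho_l$.

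To bound the effect of truncation, put $\theta=\frac12\log(1/\rho_l)$. Then $\rho_l(e^\theta-1)\leq\theta\sqrt{\rho_l}\leq\theta(1-\delta_l/2)$, so $\exp(\theta(a_l(t)-t+\delta_lt/2))$ is a supermartingale. Consequently, each of $W_l^*-H$ and $\sup_{t\geq R}(a_l(t)-t)$ exceeds $y\geq0$ with probability at most $\rho_l^{(y+H)/2}$. The sum of their positive parts bounds $W_l^*-W_l$. Integrating over $y$, and using $H\geq2$, we get
\begin{equation}
w_l-E[W_l]\leq\frac4{\delta_l}\rho_l^{H/2}\leq\frac{4\rho_l}{\delta}e^{1-\delta H/2}=\frac{4\rho_l}{n\delta}.
\label{eq:trunc}
\end{equation}

\emph{Rounding.} Split $(0,R]$ into $2^r\leq2n^2$ intervals of length $h=R2^{-r}$, each closed on the right. Let $\beta_l^+$ be the right endpoint of the interval containing $\beta_l$, with $\beta_l^+=0$ if $\beta_l=0$. Let $Y^*$ be the maximum of $Y(-t,h)$ over all right endpoints $t$. By the definition of $Y$ and Lemma~\ref{lem:tails},
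\begin{equation}
X(\beta_l)\leq X(\beta_l^+)+Y^*\mathbf 1_{\{\beta_l>0\}},\qquad \|Y^*\|_2\lesssim\sqrt{R2^{-r}}.
\label{eq:round}
\end{equation}

\emph{Part (a).} Choose $2^r\in[n^2,2n^2]$, so that $E[Y^*]\lesssim1/(n\delta_l)\lesssim T/n$. By Eqs.~(\ref{eq:window})--(\ref{eq:round}), it suffices to show that $E[X(\beta_l^+)]\lesssim T/n$. Each measurement consumes $n$ qubits. So at each grid point $t$, almost surely,
\begin{align*}
nX(t)&=\sum_i\bigl(a_i(t)-\rho_it\bigr)+|\vect Q(-t)|-|\vect Q(0)|\\
&\leq W_l^*+\delta_lR+\sum_{i\neq l}\bigl(a_i(t)-\rho_it\bigr)+|\vect Q(-t)|.
\end{align*}
At $t=\beta_l^+$ the last sum has mean zero, because $\beta_l^+$ depends only on the arrivals of link $l$. By Eq.~(\ref{eq:QF}) and Lemma~\ref{lem:tails} with $\tau=0$, the maximum of $|\vect Q(-t)|$ over the grid has mean $\lesssim T$. Also $w_l+\delta_lR\lesssim T$. This proves (a).

\emph{Part (b).} Choose $2^r\in[1+\rho_G,2(1+\rho_G)]$ and let $\bar X=\min\{X,H\}$. From Eqs.~(\ref{eq:window}) and (\ref{eq:round}), and from $Q_l(0)\geq0\geq W_l-H$, we obtain
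\[
Q_l(0)\geq W_l-\bar X(\beta_l^+)-Y^*\mathbf 1_{\{\beta_l>0\}}.
\]
Sum over $l\in G$ and take expectations. The loss in Eq.~(\ref{eq:trunc}) totals at most $4/\delta$. The number of $l\in G$ with $\beta_l>0$ has $L^2$ norm at most $1+\rho_G$, so the terms with $Y^*$ total $\lesssim\sqrt{R(1+\rho_G)}$. Since $\sqrt R\lesssim1/\delta$, it remains to prove
\begin{equation}
E\Bigl[\sum_{l\in G}\bar X(\beta_l^+)\Bigr]\lesssim\sqrt{R(1+\rho_G)}.
\label{eq:chain}
\end{equation}

For $0\leq s\leq r$, consider the $2^s$ dyadic subintervals $I$ of $(0,R]$ of level $s$. Let $t_I$ be the right endpoint of $I$, and let $N_I$ be the number of $l\in G$ with $\beta_l\in I$. Put $X_I=\bar X(t_I)-\bar X(t_{I'})$, where $I'$ is the parent of $I$, and put $X_{(0,R]}=\bar X(R)$. Since $\bar X(0)=0$ almost surely, telescoping gives
\[
\sum_{l\in G}\bar X(\beta_l^+)=\sum_IN_IX_I,\qquad
\sum_IE[N_I]E[X_I]=\sum_{I\text{ of level }r}E[N_I]E[\bar X(t_I)]\leq0.
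\]
By H\"older's inequality with $p'=p/(p-1)$, the left side of Eq.~(\ref{eq:chain}) is therefore at most
\[
\sum_I\|N_I-E[N_I]\|_p\,\|X_I\|_{p'}.
\]
This step requires no independence between $X$ and the $\beta_l$.

Each $N_I$ is a sum of independent indicators. Bernstein's inequality gives $\|N_I-E[N_I]\|_p\leq K(p+\sqrt{pE[N_I]})$.

Let $I$ have level $s$. An increment of $X$ has mean zero, and its negative part is bounded by a variable $Y(\cdot,\cdot)$ over the same time interval. Truncation does not enlarge increments, so Lemma~\ref{lem:tails} gives $\|X_I\|_1\lesssim\sqrt{R2^{-s}}$. From $-Y(-t,t)\leq\bar X(t)\leq H$ we also get $\|X_I\|_2\lesssim\sqrt R$. Since $2^{s/p}\leq e$, interpolation yields
\[
\|X_I\|_{p'}\leq\|X_I\|_1^{1-2/p}\|X_I\|_2^{2/p}\lesssim\sqrt{R2^{-s}}.
\]
The means $E[N_I]$ of one level sum to at most $\rho_G$. By Cauchy-Schwarz, level $s$ contributes
\[
\lesssim\sqrt{R2^{-s}}\bigl(2^s+\sqrt{2^s\rho_G}\bigr)\lesssim\sqrt{R(1+\rho_G)}.
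\]
There are $r+1\lesssim1$ levels, and Eq.~(\ref{eq:chain}) follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}
Eq.~(\ref{eq:QF}) and Lemma~\ref{lem:tails} give $E[|\vect Q|]\lesssim T$, so we may assume $n\geq4^6$. Lemma~\ref{lem:partial} with $J=\{l\}$, together with Lemma~\ref{lem:lower}(a), gives
\begin{equation}
|E[Q_l]-w_l|\lesssim T/n\qquad\text{for every }l.
\label{eq:single}
\end{equation}

\emph{A threshold with few links nearby.} Consider the values $\theta=2^in^2/T$ for $1\leq i\leq\lceil n^{1/3}\rceil$. For each link, the sum of $\min\{\delta_l/\theta,\theta/\delta_l\}$ over these values is at most $4$. We can therefore fix one of them with
\begin{equation}
\sum_l\rho_l\min\{\delta_l/\theta,\theta/\delta_l\}\leq4n^{2/3}.
\label{eq:pigeon}
\end{equation}
If $\theta\geq1/n$, let $J$ contain all links. Otherwise let $J=\{l:\delta_l\leq\theta\}$. Let $F$ be the complement of $J$. We claim that
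\begin{equation}
\sum_{l\in J}|\epsilon_l|\lesssim n^{2/3}.
\label{eq:claim}
\end{equation}

\emph{The negative terms.} For $l\in J$ we have $1/(3T)\leq\delta_l\leq n\theta$. This range is covered by $O(n^{1/3})$ intervals $[\delta,2\delta)$. For each of them, apply Lemma~\ref{lem:lower}(b) to the set $G$ of $l\in J$ with $\delta_l\in[\delta,2\delta)$ and $\epsilon_l<0$. This gives $\sum_{l\in G}|\epsilon_l|\lesssim\sqrt{1+\rho_G}$. By Cauchy-Schwarz, the negative $\epsilon_l$ with $l\in J$ have total absolute value $\lesssim n^{2/3}$.

\emph{The signed sum.} To prove Eq.~(\ref{eq:claim}), it now suffices to show that $\epsilon_J\lesssim n^{2/3}$. If $\theta\geq1/n$, then $\epsilon_J=-1/2$. Otherwise $\rho_l\geq1/2$ on $J$, and Eq.~(\ref{eq:pigeon}) gives
\[
\delta_J\leq8\theta n^{2/3},\qquad 2w_F\leq4n^{2/3}/\theta.
\]
As $n<1/\theta$, Eq.~(\ref{eq:QF}) then gives $E[Q_F]\lesssim n^{2/3}/\theta$. If $n-|J|\geq n^{2/3}$, Lemma~\ref{lem:partial} yields $\epsilon_J\lesssim n^{2/3}$. If $n-|J|<n^{2/3}$, then
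\[
\epsilon_J=-\frac12-\epsilon_F\leq\frac{\rho_F}2=\frac{n-|J|+\delta_J}2\lesssim n^{2/3}.
\]
This proves Eq.~(\ref{eq:claim}).

\emph{Summation.} Three groups cover all links.
\begin{itemize}
\item The links in $F$ contribute at most $E[Q_F]+w_F\leq n/\theta\leq T/n$, by Eq.~(\ref{eq:cons}) and $\sum_l\delta_lw_l=n/2$.
\item The links in $J$ with $\delta_l\geq n^{5/6}/T$ contribute $\lesssim n^{-1/6}T$, by Eq.~(\ref{eq:claim}).
\item A link with $\delta_l<n^{5/6}/T$ has $\delta_l<2n^{-1/6}\leq1/2$, and hence $w_l>T/(4n^{5/6})$. There are at most $4n^{5/6}$ such links. By Eq.~(\ref{eq:single}), they contribute $\lesssim n^{-1/6}T$.
\end{itemize}
Adding the three contributions proves the proposition.\qed

\section{Derivations Close to the Stability Constraint}
\label{app:heavy}
We couple the switch with a diffusion for a time long enough that the diffusion mixes. A deterministic lemma keeps the coupling error from accumulating.

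\subsection{A Lemma on Transfers}
\begin{lemma}
\label{lem:transfer}
For $a,b\in\{1,\dots,n\}$, let $v_{ab}$ be continuous and nondecreasing on $[0,\tau]$ with $v_{ab}(0)=0$. Put $g_a=\sum_b(v_{ab}-v_{ba})$. Let $\eta\geq0$, and suppose that $v_{ab}$ is constant on every time interval on which $g_a>g_b+\eta$. Then $|g_a|\leq(n-1)\eta/2$ on $[0,\tau]$ for every $a$.
\end{lemma}
\begin{proof}
Fix $\eta'>\eta$. For $I\subseteq\{1,\dots,n\}$, let
\[
\Gamma(I)=\sum_{a\in I}g_a-\frac{\eta'}2|I|(n-|I|).
\]
This function of time vanishes for the empty set and the full set. For all other sets it is negative at time $0$. Suppose that one of these sets reaches $\Gamma(I)=0$, and let $t$ be the first time at which this happens.

Let $a\in I$ and $b\notin I$. At time $t$, the inequalities $\Gamma(I\setminus\{a\})\leq0$ and $\Gamma(I\cup\{b\})\leq0$ give
\[
g_a\geq\frac{\eta'}2(n-2|I|+1),\qquad g_b\leq\frac{\eta'}2(n-2|I|-1).
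\]
So $g_a>g_b+\eta$ for all such pairs on some interval ending at $t$. On that interval, $\sum_{a\in I}g_a=\sum_{a\in I,b\notin I}(v_{ab}-v_{ba})$ is nonincreasing. This contradicts the choice of $t$. Hence $\Gamma\leq0$ at all times. Apply this to singletons and their complements, and let $\eta'\downarrow\eta$.
\end{proof}

\subsection{The Reference Diffusion}
Let $B_1,\dots,B_n$ be independent standard Brownian motions, and consider
\begin{equation}
y_l(t)=y_l(0)+B_l(t)-\delta_lt+u_l(t),\qquad u_l(t)=\Delta\int_0^t\mathbf 1_{\{\iota(s)=l\}}\,ds,\qquad l\leq n.
\label{eq:atlas}
\end{equation}
Here $\iota(s)$ is the least index of a minimal coordinate of $\vect y(s)$. An equation with additive Brownian noise and bounded measurable drift has a unique strong solution \cite{Ver}. Write $\hat y_l=y_l-\min_iy_i$. In the next lemma, we identify $\vect\zeta$ with its first $n$ coordinates. The invariance of its law is a case of \cite[Thm.~2]{Hybrid}, and we rederive it along the way.

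\begin{lemma}
\label{lem:atlas}
Let $\vect y(0)$ be independent of the Brownian motions, and let $\tau>0$.

(a) The laws of $\hat{\vect y}(\tau)$ and $\vect\zeta$ are at total variation distance at most $(E[|\vect y(0)|]+E[|\vect\zeta|])/\sqrt\tau$.

(b) If $\hat y_b(0)=0$, then $P(\sup_{t\leq\tau}\delta_b\hat y_b(t)\geq x)\leq(n+n^2\tau)e^{-x}$ for $x>0$.
\end{lemma}
\begin{proof}
(a) The drift equals $-\nabla\Theta$ almost everywhere, where $\Theta(\vect y)=\sum_l\delta_ly_l-\Delta\min_ly_l$. This function is convex and unchanged by a common shift of all coordinates. Replace the minimum by $-\sigma\log\sum_le^{-y_l/\sigma}$, with $\sigma>0$. The resulting smooth potential $\Theta_\sigma$ keeps both properties, and has bounded first and second derivatives.

Two classical facts apply to the diffusion with drift $-\nabla\Theta_\sigma$. Modulo common shifts, it has an invariant density proportional to $e^{-2\Theta_\sigma}$. Also, under the reflection coupling \cite{LR}, convexity bounds the distance between two copies, until they meet, by its initial value plus twice a Brownian motion. So the laws at time $\tau$ from starting points $\vect y$ and $\vect y'$ are at total variation distance at most $|\vect y-\vect y'|/\sqrt\tau$.

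As $\sigma\to0$, $\Theta_\sigma\to\Theta$ uniformly, and the drifts converge boundedly almost everywhere. By Girsanov's formula and Scheff\'e's lemma, the transition laws converge in total variation. Both facts thus hold for $\Theta$. Finally, the density of $(\xi_1,\dots,\xi_n)$ modulo common shifts is proportional to
\[
\int_{-\min_ly_l}^\infty\exp\Bigl(-2\sum_l\delta_l(y_l+s)\Bigr)ds=\frac{e^{-2\Theta(\vect y)}}{2\Delta}.
\]
So the law of $\vect\zeta$ is invariant for $\hat{\vect y}$. Comparing with a copy started from $\vect\zeta$ proves (a).

(b) Let $\Phi=\sum_{a\neq b}e^{\delta_b(y_b-y_a)}$, so that $\Phi(0)\leq n$. By It\^o's formula, the drift of $\Phi$ is
\[
\delta_b\sum_{a\neq b}e^{\delta_b(y_b-y_a)}\bigl(\delta_a+\Delta\mathbf 1_{\{\iota=b\}}-\Delta\mathbf 1_{\{\iota=a\}}\bigr).
\]
If $\iota\neq b$, the largest exponential is the one with $a=\iota$, and the drift is nonpositive. If $\iota=b$, all exponentials are at most $1$, and the drift is at most $n\Delta\leq n^2$. Since $\delta_b\hat y_b\geq x$ implies $\Phi\geq e^x$, stopping when $\Phi$ reaches $e^x$ proves (b).
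\end{proof}

\subsection{Proof of Proposition~\ref{prop:heavy}}
Write $a\prec b$ if $a\leq K(n\log e\Lambda)^Kb$, and $a=O_\prec(b)$ if $|a|\prec b$. For random quantities, this is required outside an event of probability $\prec1/\Lambda$, simultaneously for all times and indices concerned.

By Eq.~(\ref{eq:cons}), $E[|\vect Q|]+E[|\vect\zeta|]\leq n\Lambda$. We may therefore assume that $\Lambda\geq(K_0n)^{K_0}$ for a large absolute constant $K_0$, since otherwise any coupling will do. Set
\[
\tau=\Lambda^{7/3},\qquad J=\{l:\delta_l\leq\Lambda^{-2/3}\}=\{1,\dots,j\},\qquad m=n-j,
\]
and let $F$ be the complement of $J$. By Eq.~(\ref{eq:elem}), $1\leq j\leq n$. Note that $\rho_F=m+\delta_J$. Lemma~\ref{lem:tails} gives
\begin{equation}
Q_F(t)\leq n\Lambda^{2/3}Z(t)\prec\Lambda^{2/3},\qquad 0\leq t\leq2\tau.
\label{eq:small}
\end{equation}

\subsubsection{Path Identities}
Let $A_l(t)$, $D(t)$ and $U_l(t)$ count, in $(0,t]$, the arrivals on $l$, all measurements, and the measurements that miss $l$. For $l\in J$, define
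\begin{equation}
P_l(t)\coloneqq Q_l(t)+D(t)-t=Q_l(0)+A_l(t)-t+U_l(t).
\label{eq:P}
\end{equation}
Of the $nD(t)$ qubits consumed, $jD(t)-U_J(t)$ come from $J$. Counting the others gives
\begin{equation}
mD(t)+U_J(t)=A_F(t)+Q_F(0)-Q_F(t).
\label{eq:count}
\end{equation}

\subsubsection{The Coupling}
We use the Koml\'os-Major-Tusn\'ady approximation \cite{KMT}, \cite[Ch.~7, Sec.~5]{EK}. It provides a unit-rate Poisson process $N$ and a standard Brownian motion $B$ such that, for $s\geq2$ and $x>0$,
\[
P\Bigl(\sup_{t\leq s}|N(t)-t-B(t)|>K\log s+x\Bigr)\leq Ke^{-x/K}.
\]
Apply it independently to $A_1,\dots,A_j$ and $A_F$, and independently of $\vect Q(0)$. The points of $A_F$ receive independent link labels. After Brownian scaling, we obtain independent standard Brownian motions $B_0,B_1,\dots,B_j$ such that, on $[0,2\tau]$,
\begin{equation}
A_l(t)=\rho_lt+\sqrt{\rho_l}B_l(t)+O_\prec(1)\quad(l\in J),\qquad A_F(t)=\rho_Ft+\sqrt{\rho_F}B_0(t)+O_\prec(1).
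\label{eq:kmt}
\end{equation}
If $m\geq1$, use fresh randomness to write $\sqrt mB_0$ as a sum of independent standard Brownian motions $B_{j+1},\dots,B_n$.

Let $\vect y$ solve Eq.~(\ref{eq:atlas}), with $y_l(0)=Q_l(0)$ for $l\leq j$ and $y_b(0)=0$ for $j<b\leq n$. Lemma~\ref{lem:atlas}(b) gives
\begin{equation}
\hat y_b(t)\prec\Lambda^{2/3},\qquad j<b\leq n,\quad 0\leq t\leq\tau.
\label{eq:wall}
\end{equation}
For $l\in J$, put $f_l(t)=Q_l(0)+B_l(t)-\delta_lt$. Since $(1-\sqrt{\rho_l})\sqrt\tau\leq\delta_l\sqrt\tau\leq\Lambda^{1/2}$, we have on $[0,2\tau]$
\begin{equation}
y_l=f_l+u_l,\qquad P_l=f_l+U_l+O_\prec(\Lambda^{1/2}).
\label{eq:both}
\end{equation}
We now prove, in two cases, that
\begin{equation}
|Q_l(\tau)-\hat y_l(\tau)|\prec\Lambda^{5/6},\qquad l\in J.
\label{eq:goal}
\end{equation}

\subsubsection{The Case $m\geq1$}
Here $|\sqrt{\rho_F}-\sqrt m|\leq\delta_J\leq n\Lambda^{-2/3}$. On $[0,\tau]$, Eqs.~(\ref{eq:small}), (\ref{eq:count}) and (\ref{eq:kmt}) give
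\[
m(D(t)-t)=\sqrt mB_0(t)+\delta_Jt-U_J(t)+O_\prec(\Lambda^{2/3}).
\]
Sum Eq.~(\ref{eq:atlas}) over $j<l\leq n$, and use $\sum_{l\leq n}u_l(t)=\Delta t$ and Eq.~(\ref{eq:wall}). This gives
\[
m\min_iy_i(t)=\sqrt mB_0(t)+\delta_Jt-u_J(t)+O_\prec(\Lambda^{2/3}).
\]
Combining these with Eqs.~(\ref{eq:P}) and (\ref{eq:both}), we obtain
\begin{equation}
Q_l-\hat y_l=U_l-u_l+\frac{U_J-u_J}m+O_\prec(\Lambda^{2/3}),\qquad l\in J.
\label{eq:diff}
\end{equation}

Let $\tilde U_l$ interpolate $U_l$ linearly between time $0$ and the successive arrival times of the whole system. Then $|\tilde U_l-U_l|\leq1$. A link missed by a measurement has been empty since the previous arrival, so $\tilde U_l$ increases only while $Q_l=0$. Likewise, $u_l$ increases only while $\hat y_l=0$.

For $l\leq j<b\leq n$, set $v_{lb}=\tilde U_l/m$ and $v_{bl}=u_l/m$. Let all other $v_{ab}$ vanish. In the notation of Lemma~\ref{lem:transfer}, $g_l=\tilde U_l-u_l$ and $g_b=-(\tilde U_J-u_J)/m$. Eq.~(\ref{eq:diff}) becomes
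\[
|g_l-g_b-(Q_l-\hat y_l)|\leq\eta\quad\text{on }[0,\tau],\qquad\text{for some }\eta\prec\Lambda^{2/3}.
\]
Where $g_l>g_b+\eta$, we have $Q_l>0$, so $v_{lb}$ is constant. Where $g_b>g_l+\eta$, we have $\hat y_l>0$, so $v_{bl}$ is constant. Lemma~\ref{lem:transfer} gives $|Q_l-\hat y_l|\leq n\eta$, which implies Eq.~(\ref{eq:goal}).

\subsubsection{The Case $m=0$}
Here $\rho_F=\Delta$ and $\Lambda^{4/3}\leq\Delta\tau\leq n\Lambda^{5/3}$. Eqs.~(\ref{eq:small}), (\ref{eq:count}) and (\ref{eq:kmt}) give
\begin{equation}
U_J(t)=\Delta t+O_\prec(\sqrt{\Delta\tau}),\qquad0\leq t\leq2\tau.
\label{eq:UJ}
\end{equation}
List the unit increments of $U_1,\dots,U_n$ in order of time, ordering simultaneous ones arbitrarily. Say that the $r$th occurs at time $t_r$ on link $l_r$. Define $\tilde{\vect U}$ by starting from $\vect0$ and raising coordinate $l_r$ at speed $\Delta$ during $[(r-1)/\Delta,r/\Delta)$.

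Let $t\leq\tau$ lie in this interval. Eq.~(\ref{eq:UJ}) and the choice of $K_0$ give $U_J(2\tau)\geq\Delta\tau+1\geq r$, so $t_r\leq2\tau$. Each $U_l$ jumps by at most one at a time. Hence $|\tilde U_l(t)-U_l(t_r)|\leq1$ for all $l$, and $|\Delta t-U_J(t_r)|\leq n$. By Eq.~(\ref{eq:UJ}) again,
\[
|t-t_r|\prec h\coloneqq\sqrt{\tau/\Delta}\leq\Lambda^{5/3}.
\]
The Gaussian maximal inequality and a union bound over time blocks now give $|f_l(t)-f_l(t_r)|\prec\sqrt h+\Delta h\prec\Lambda^{5/6}$. With $g_l=\tilde U_l-u_l$, Eq.~(\ref{eq:both}) yields
\[
P_l(t_r)=y_l(t)+g_l(t)+O_\prec(\Lambda^{5/6}),\qquad l\leq n.
\]
The link $a=l_r$ is empty at time $t_r$, so it minimizes $P_l(t_r)$. The index $b=\iota(t)$ minimizes $y_l(t)$. Therefore $g_a(t)\leq g_b(t)+\eta$, for some $\eta\prec\Lambda^{5/6}$ that does not depend on $t$.

Let $v_{ab}(t)$ be $\Delta$ times the amount of time in $[0,t]$ during which $\tilde U_a$ is being raised and $\iota=b$. Then $g_a=\sum_b(v_{ab}-v_{ba})$, and we have just checked the hypothesis of Lemma~\ref{lem:transfer}. So $|g_l(\tau)|\prec\Lambda^{5/6}$.

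The vectors $(U_1(\tau),\dots,U_n(\tau))$ and $\tilde{\vect U}(\tau)$ lie on one coordinatewise nondecreasing curve. Their distance in the norm $|\cdot|$ is thus $|U_J(\tau)-\Delta\tau|\prec\Lambda^{5/6}$. By Eq.~(\ref{eq:both}), $P_l(\tau)=y_l(\tau)+O_\prec(\Lambda^{5/6})$. One of the links $1,\dots,n$ is always empty, so $Q_l=P_l-\min_{i\leq n}P_i$. Eq.~(\ref{eq:goal}) follows.

\subsubsection{End of the Proof}
Lemma~\ref{lem:atlas}(a) lets us construct $\vect\zeta$ so that its first $n$ coordinates equal $\hat{\vect y}(\tau)$, except with probability at most $n\Lambda/\sqrt\tau=n\Lambda^{-1/6}$. By Eqs.~(\ref{eq:small}), (\ref{eq:wall}) and (\ref{eq:goal}), there is then an event $\mathcal B$ with $P(\mathcal B)\prec\Lambda^{-1/6}$ outside which
\[
|\vect Q(\tau)-\vect\zeta|\leq K(n\log e\Lambda)^K\Lambda^{5/6}.
\]
Take $p=2\log(e\Lambda)$. Since $|\vect Q(\tau)|\leq n\Lambda Z(\tau)$ and $|\vect\zeta|\leq\sum_l\xi_l$, Lemma~\ref{lem:tails} shows that $|\vect Q(\tau)|+|\vect\zeta|$ has $L^p$ norm $\prec\Lambda$. By H\"older's inequality, the contribution of $\mathcal B$ to $E[|\vect Q(\tau)-\vect\zeta|]$ is $\prec\Lambda P(\mathcal B)^{1-1/p}\prec\Lambda^{5/6}$. As $\vect Q(\tau)$ has the stationary distribution, the proposition is proved.\qed

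\end{document}
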